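# The Complexity of Learning Event-recording Automata from Symbolic Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the passive learning of Event-Recording Automata (ERA) from positive and negative symbolic timed words. Constants are written in binary, and every hypothesis must be consistent with the sample. Assuming $\mathsf P\neq\mathsf{NP}$, we prove that a polynomial-time learner identifying all ERA languages in the limit exists if and only if the alphabet has at most two events. With three events, the impossibility holds for one fixed two-state target. It holds with unlimited data, and even if the learner may output nondeterministic timed automata with any fixed number of clocks. For every fixed alphabet, polynomial time is restored by writing constants in unary, by restricting to targets whose deadlines are determined by the sequence of events, or by allowing hypotheses with diagonal guards and unboundedly many clocks.

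## 1 Introduction

It is usually easier to describe good and bad scenarios of a real-time system than to write an automaton for it. Majumdar, Mukherjee and Raskin [18] therefore proposed to learn Event-Recording Automata (ERA, for short) [2] from *symbolic timed words*, which carry constraints on clocks in place of timestamps. Their algorithm LEAP always returns an automaton that respects every scenario it was given. To guarantee this, it calls an SMT solver on an $\mathsf{NP}$-complete problem whenever it tries to merge two states. Its untimed ancestor RPNI [19] needs no solver.

Is this cost due to state merging, or must every learner for symbolic words pay it? We show that the answer depends on the number of events. With two events a solver can be avoided. With three it cannot, unless $\mathsf P=\mathsf{NP}$.

**A requirement that is hard to learn.** Call an event *late* if it comes more than one time unit after the previous event (after time $0$, for the first event). Let $L_\star$ be the language of the following requirement:

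> *No two consecutive events are late.*

This is a basic weakly hard deadline constraint [3, 14]. A deterministic ERA recognizes it with two states, which record whether the last event was late. Indeed, an event is late exactly when all event-recording clocks exceed $1$.

Consider the scenario $(b,\top)(a,x_a=100)$. Its two delays are $d$ and $100-d$, and the requirement allows only $d\in[0,1]\cup[99,100]$. The scenario has no disjunction and the requirement has no large constant, yet together they express a choice between two distant numbers. Chaining such choices shows that it is $\mathsf{NP}$-hard to decide whether a scenario meets $L_\star$.

This does not yet make *learning* hard. Given a negative scenario $w$, a learner can output a small ERA for "$L_\star$ minus $w$". That automaton rejects $w$, and it recognizes $L_\star$ whenever $w$ is disjoint from $L_\star$. The learner never has to find out which case it is in. Our main task is to rule out every such way around the test.

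**Context and contributions.** We use Gold's identification in the limit [10], in its weak form where only the language of the hypotheses has to converge. Throughout, a *learner* must return a hypothesis consistent with its sample, as LEAP does, and constants are in binary unless stated otherwise. Section 2 has the definitions.

**Theorem 1.** *Fix an alphabet $\Sigma$.*

1. *If $|\Sigma|\le2$, a polynomial-time learner with ERA hypotheses learns all ERA languages over $\Sigma$. The language of a deterministic ERA with $n$ states and constants at most $K$ has a characteristic set of size polynomial in $n$ and $K$.*
2. *If $|\Sigma|\ge3$, the following are equivalent:*
   - *(a) $\mathsf P=\mathsf{NP}$;*
   - *(b) a polynomial-time learner with ERA hypotheses learns all ERA languages over $\Sigma$;*
   - *(c) for some fixed $h$, a polynomial-time learner whose hypotheses are timed automata with at most $h$ clocks learns the single language $L_\star$.*

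The learner in (c) may be designed for $L_\star$ alone. It may also depend on the order of the examples, so incremental learners are covered.

Section 3 gives the learner. Its main ingredient is a bound on the number of intervals of clock values that a scenario can reach when there are two events. Section 4 proves the lower bound and extends it to all nontrivial sliding-window deadline requirements. Section 5 shows that binary constants, a choice between deadlines, and a restriction on the hypotheses are each needed for the lower bound.

**Related works.** The closest result is the $\mathsf{NP}$-completeness of the intersection test in [18]. It concerns a subroutine, and both the automaton and the alphabet grow with the instance. The completeness theorem of [18] concerns samples made of region words, on which LEAP runs in polynomial time. Verwer, de Weerdt and Witteveen [23] show that timed automata can require exponentially large samples. That is a bound on data, and it does not apply to a fixed target with unlimited data.

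Pitt [20] observed that a bound on the time per hypothesis can often be met by postponing work until more data arrive. Wiehagen and Zeugmann [24] showed that consistency can prevent this for pattern languages; see also [21]. There the difficulty is to find any hypothesis that fits the sample. Here a fitting hypothesis is always at hand, and the target is known in advance.

Symbolic automata have been learned passively from concrete words [8, 17]. Examples that denote sets of words are used to characterize LTL formulas in [6], and timed traces with uncertain timestamps are monitored in [13]. Active learning of ERA goes back to [12].

Our proofs use several known tools: locking sequences [5], the encoding of subset sums by elapsed time [16], pairwise independent hashing, and cut-and-paste arguments from communication complexity [15]. The resampling in Lemma 7 is in the spirit of dependent random choice [9].

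## 2 Preliminaries

The alphabet $\Sigma$ is fixed, and polynomial bounds may depend on it.

**Timed words and automata.** A *timed word* is a sequence $(\sigma_1,t_1)\dots(\sigma_\ell,t_\ell)$ with $\sigma_i\in\Sigma$ and $0=t_0\le t_1\le\dots\le t_\ell$. Its *delays* are the numbers $t_i-t_{i-1}$. A *guard* restricts each clock to an interval of $\mathbb R_{\ge0}$ with endpoints in $\mathbb N\cup\{\infty\}$. The trivial guard is $\top$.

A *timed automaton* [1] has finitely many states and clocks, and the clocks start at $0$. Each transition reads a letter, tests a guard and then resets some clocks. Automata may be nondeterministic, and they have no silent transitions. We write $L(A)$ for the language of $A$ and $|A|$ for the length of its description.

Timed automata may also use *diagonal* guards, which compare a difference of two clocks with a constant. For a fixed number of clocks these can be removed in polynomial time, by recording in the state where each difference lies among the constants (cf. [4]).

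An *ERA* is a diagonal-free timed automaton with one clock $x_\sigma$ for each $\sigma\in\Sigma$, reset exactly when $\sigma$ is read. A deterministic ERA is a *DERA*. Every ERA is equivalent to a DERA [2].

**Symbolic words.** A *symbolic word* is a sequence $w=(\sigma_1,g_1)\dots(\sigma_\ell,g_\ell)$, where each $g_i$ is a guard on the clocks $x_\sigma$. Reading $w$ as an ERA with a single path gives its set of timed words $[\![w]\!]$. We call $w$ *satisfiable* if this set is nonempty. The set is defined by difference constraints on the timestamps, so satisfiability is decidable in polynomial time.

The *intersection problem* asks whether $L(A)\cap[\![w]\!]\ne\emptyset$ for an ERA $A$. It is in $\mathsf{NP}$: guess a path of $A$ and solve the resulting constraints [18].

**Region words.** For $K\ge1$, a guard is *$K$-simple* if it places each clock in one of the sets $\{0\},(0,1),\{1\},\dots,\{K\},(K,\infty)$. Let $\Gamma_K$ be the set of pairs of a letter and a $K$-simple guard. A *$K$-region word* is a word over $\Gamma_K$. The satisfiable $K$-region words partition the timed words, and an ERA with constants at most $K$ accepts a union of them. Any DFA over $\Gamma_K$ can be read as a DERA.

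**Samples and learners.** A *sample* $S$ is a finite sequence of satisfiable symbolic words, each labelled positive or negative, such that no positive word intersects a negative one. Its length in bits is $\|S\|$. A language *agrees* with $S$ if it contains every positive word and is disjoint from every negative one. The *prefix tree* of $S$ is the ERA accepting exactly the union of the positive words. Its language always agrees with $S$.

A *learner* is a deterministic algorithm that maps every sample to an automaton whose language agrees with that sample. A *presentation* of $L$ lists all labelled satisfiable words with which $L$ agrees, in any order and possibly with repetitions. The learner *learns* $L$ if, for every presentation, its outputs on all sufficiently long prefixes recognize $L$.

A finite set of labelled words with which $L$ agrees is *characteristic* if the learner returns an automaton for $L$ on every sample that contains the set and with which $L$ agrees [7, 11]. If such a set exists, the learner learns $L$. The following converse is the argument of Blum and Blum [5].

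**Lemma 2.** *If a learner learns $L$, there is a sample $S_0$ with which $L$ agrees and such that the learner returns an automaton for $L$ on every extension of $S_0$ with which $L$ agrees.*

*Proof.* Otherwise every sample with which $L$ agrees has such an extension on which the output is wrong. Alternate these extensions with the items of a fixed presentation. The result is a presentation with infinitely many wrong outputs. ∎

## 3 A passive learning algorithm for two events

Our learner first guesses an automaton from the region words of the sample. It then checks that automaton against the whole sample. Only the check depends on having two events.

### 3.1 Guessing an automaton

We use the following theorem of Oncina and García [19]. For every regular language $R\subseteq\Gamma^*$ there are sets $R_+\subseteq R$ and $R_-\subseteq\Gamma^*\setminus R$ such that the polynomial-time algorithm RPNI returns a DFA for $R$ on every correctly labelled sample containing them. Their size is polynomial in $|\Gamma|$ and the size of the minimal DFA. In their construction, every word of $R_-$ is a prefix of a word of $R_+$ followed by a suffix of a word of $R_+$.

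A region word *covers* $w$ if it has the same letters and each guard of $w$ implies the corresponding simple guard. The procedure $\mathsf{Guess}(S)$ works as follows.

1. Find the least $K\in\{1,\dots,\|S\|\}$ such that no $K$-region word covers both a positive and a negative word of $S$. If there is none, take $K=1$.
2. Collect the $K$-region words of $S$ with their labels. Add, as negative words, all unsatisfiable words $uv$ where $u$ is a prefix and $v$ a suffix of collected positive words.
3. Run RPNI over $\Gamma_K$ and return its output as a DERA.

This takes polynomial time, and the constants of the output are at most $\max(1,\|S\|)$.

**Lemma 3.** *Let $L$ be recognized by a DERA with $n$ states and constants at most $K$, where $K\ge1$. There is a set $C_L$ of correctly labelled satisfiable region words, of size polynomial in $n$ and $K$, such that $\mathsf{Guess}(S)$ recognizes $L$ whenever $S$ contains $C_L$ and $L$ agrees with $S$.*

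*Proof.* Let $K_0\le K$ be the least positive integer such that $L$ is a union of $K_0$-region words. Let $R$ be the set of satisfiable $K_0$-region words contained in $L$.

All timed words of a satisfiable $K_0$-region word $u$ end in the same clock region for the bound $K_0$ [1, 12]. So if $uv$ is satisfiable, every timed word of $u$ extends to one of $uv$. The residual of $R$ by $u$ is therefore determined by the state of the DERA and the clock region for the bound $K$ reached on any one timed word of $u$. Hence $R$ has a DFA of size polynomial in $n$ and $K$. The same holds with the complement of $L$ in place of $L$.

Put into $C_L$ the satisfiable words of $R_+\cup R_-$. Add all satisfiable $K_0$-region words of length one, which ensures $\|S\|\ge K_0$. If $K_0>1$, also add two satisfiable $K_0$-region words with opposite labels that are covered by one $(K_0-1)$-region word. They exist by minimality of $K_0$. A search in the product of the two DFAs above gives such a pair of polynomial length.

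This pair excludes every value below $K_0$ in step 1, and $K_0$ itself cannot be excluded. Step 2 then builds a correctly labelled sample of $R$ that contains $R_+$ and $R_-$. So RPNI returns a DFA for $R$, which recognizes $L$ when read as a DERA. ∎

### 3.2 Checking the guess against the sample

The constants of the guess are small, but those of the sample may be exponentially large. So we cannot afford a region construction.

**Lemma 4.** *Let $|\Sigma|\le2$. The intersection problem for an ERA $A$ with constants at most $K$ and a symbolic word $w$ is decidable in time polynomial in $|A|$, $K$ and the bit length of $w$.*

*Proof.* We may assume that $|\Sigma|=2$, that $K\ge1$ and that $w$ is satisfiable. After each event, the clock of the last letter is $0$. Let $y$ be the value of the other clock. Initially $y=0$, and we declare either letter to be the last one.

After a further delay $d$, the two clocks read $d$ and $y+d$. Suppose that the next guard of $w$ requires $d\in I_1$ and $y+d\in I_2$, and that a transition of $A$ requires $d\in G_1$ and $y+d\in G_2$. A set $Y$ of values of $y$ is transformed into

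$$
\begin{aligned}
&(Y+(I_1\cap G_1))\cap I_2\cap G_2 &&\text{if the letter repeats,}\\
&(-Y+(I_2\cap G_2))\cap I_1\cap G_1 &&\text{if it changes.}
\end{aligned}
$$

Both have the form $(\pm Y+(I\cap G))\cap I'\cap G'$, where the sign, $I$ and $I'$ depend only on $w$ and the position. Each path of $A$ along a prefix of $w$ thus yields an interval with integer or infinite endpoints.

We claim that there is a set $\Theta_i$ of at most $i+1$ integers such that every nonempty interval obtained after $i$ steps is at distance at most $iK$ from $\Theta_i$. Let $\pi$ be the nearest-point projection onto the closure of the interval $I'$ of step $i$, and put

$$\Theta_0=\{0\},\qquad \Theta_i=\{0\}\cup\{\pi(\pm\theta+\inf I):\theta\in\Theta_{i-1}\}.$$

Suppose that $Y$ is within $(i-1)K$ of $\theta\in\Theta_{i-1}$ and has a nonempty image. Since $\inf G\le K$, the infimum of $I\cap G$ is within $K$ of $\inf I$. So the interval $Z=\pm Y+(I\cap G)$ is within $iK$ of $\pm\theta+\inf I$.

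As $Z$ meets $I'$, the map $\pi$ sends $Z$ into the closure of $Z\cap I'$. It does not increase distances, so $Z\cap I'$ is within $iK$ of $\Theta_i$. If $Z\cap I'\subseteq G'$, we are done. Otherwise the closure of $Z\cap I'\cap G'$ contains a finite endpoint of $G'$, which is within $K$ of $0$. This proves the claim.

For each position $i$ and each state of $A$, the algorithm stores the connected components of the union of these intervals. The closure of each component contains an integer within $iK$ of $\Theta_i$, and an integer lies in the closure of at most two components. So there are at most $2(i+1)(2iK+1)$ components, and their endpoints have polynomially many bits. The lists for the next position are obtained by applying every transition and merging intervals. The answer is yes if an accepting state has a nonempty list at the end. ∎

*Proof of Theorem 1, except (c)⇒(a).* The learner computes $A=\mathsf{Guess}(S)$. It returns $A$ if $L(A)$ agrees with $S$, and the prefix tree otherwise. Testing agreement amounts to intersecting each negative word with $A$ and each positive word with the complement of the DERA $A$. By Lemma 3, $C_L$ is characteristic for $L$.

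The learner runs in polynomial time if $|\Sigma|\le2$, by Lemma 4. It does so for any $\Sigma$ if $\mathsf P=\mathsf{NP}$. This proves part 1 and (a)⇒(b). For (b)⇒(c), take $h=|\Sigma|$. ∎

For larger alphabets, the whole check is a single query to an $\mathsf{NP}$ oracle. We now show that this query cannot be dispensed with.

## 4 Complexity of learning with three events

**Theorem 5.** *Let $\{a,b,c\}\subseteq\Sigma$ and fix $h\ge1$. If a polynomial-time learner whose hypotheses are timed automata with at most $h$ clocks learns $L_\star$, then $\mathsf P=\mathsf{NP}$.*

Given a formula, we build timed words of $L_\star$ that each encode many assignments at once. The $j$-th negative scenario says that the $j$-th assignment satisfies all constraints of the formula. If the formula is unsatisfiable, these scenarios miss $L_\star$, so the learner must accept all our timed words.

The constraints are evaluated in separate parts of the word, and a small automaton cannot keep track of which assignments have passed them all. If the formula is satisfiable, this lets us splice accepting runs into an accepting run on a negative scenario. Testing the hypothesis on polynomially many words therefore decides satisfiability.

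### 4.1 Labels and decoders

We start from a CNF formula $\varphi$ in which each clause has between one and three literals, on distinct variables, and each variable occurs in between one and three clauses. Satisfiability of such formulas is $\mathsf{NP}$-complete [22].

Let $U$ be the set of variables and $V$ the set of clauses, and put $n=|U|+|V|$. Join each clause to its variables. This gives a bipartite graph of degree at most three, with edges $e_1,\dots,e_p$.

A map $\theta:U\cup V\to\{0,1,2,3\}$ *satisfies* an edge $(u,v)$ if the following two conditions hold:

- $\theta_v$ is the index of a literal of $v$;
- if that literal has variable $u$, then it is true, where $u$ counts as true exactly when $\theta_u=1$.

Then $\varphi$ is satisfiable if and only if some $\theta$ satisfies all edges.

A *labelling* $\xi$ gives each vertex a string in $\{0,1\}^n$. We decode strings into values in polynomially many ways. Put

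$$m=2^{15}n,\qquad \varepsilon=24/m.$$

Let $\mathbb F$ be a field of characteristic two with $nm\le|\mathbb F|<2nm$. Fix a map $\pi:\mathbb F\to\{0,1,2,3\}$ with fibres of equal size. For $x\in\{0,1\}^n$, let $P_x$ be the polynomial of degree less than $n$ with coefficients $x$. For $j=(\gamma,\lambda,\mu)\in J=\mathbb F^3$, define the *decoder*

$$f_j(x)=\pi(\lambda P_x(\gamma)+\mu).$$

**Lemma 6.** *Let $X\subseteq\{0,1\}^n$ with $|X|\ge m$, and fix a value in $\{0,1,2,3\}$. For uniform $j\in J$, with probability at least $1-\varepsilon$, the decoder $f_j$ maps at least $|X|/8$ elements of $X$ to that value.*

*Proof.* Given $\gamma$, each $f_j(x)$ is uniform. For $x\ne x'$, the values $f_j(x)$ and $f_j(x')$ are independent given $\gamma$, unless $P_x(\gamma)=P_{x'}(\gamma)$. That happens with probability at most $n/|\mathbb F|\le1/m$. So the fraction of $X$ mapped to the value has mean $1/4$ and variance at most $\frac3{16}\cdot\frac2m$. By Chebyshev's inequality, it is below $1/8$ with probability at most $24/m$. ∎

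The next lemma is the combinatorial core of the proof. It starts from a labelling that uses only two strings, and plants any prescribed assignment in it without changing the colour of any edge.

**Lemma 7.** *Let $q\ge1$ and let $D\subseteq\{0,1\}^n$ with $|D|\ge m^5q^{12}$. For each edge $e$, let $\chi_e$ be a colouring of $D\times D$ with at most $q$ colours. Then for every $\theta:U\cup V\to\{0,1,2,3\}$ there are $x,y\in D$, an index $j\in J$ and a labelling $\xi$ with values in $D$ such that*

$$f_j\circ\xi=\theta,\qquad \chi_e(\xi_u,\xi_v)=\chi_e(x,y)\quad\text{for every edge }e=(u,v).$$

*Proof.* We use the following observation twice.

$(*)$ If $D$ is partitioned into at most $q^3$ classes, a uniform element lies in a class of size less than $\eta$ with probability at most $q^3\eta/|D|$.

Draw $x,y\in D$ and $j\in J$ uniformly and independently. Put $\delta=\varepsilon/q^3$, and note that $\delta|D|\ge m$.

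*Labels of variables.* For $u\in U$ define

$$
\begin{aligned}
X_u&=\{x'\in D:\chi_e(x',y)=\chi_e(x,y)\text{ for all edges }e\text{ at }u\},\\
X'_u&=\{x'\in X_u:f_j(x')=\theta_u\}.
\end{aligned}
$$

Call $u$ *large* if $|X_u|\ge\delta|D|$, and *good* if in addition $|X'_u|\ge|X_u|/8$. For fixed $y$, the set $X_u$ is the class of $x$ in a partition with at most $q^3$ classes. It does not depend on $j$. By $(*)$ and Lemma 6, $u$ fails to be good with probability at most $2\varepsilon$. If all variables are good, draw each $\xi_u$ uniformly from $X'_u$, independently.

*Labels of clauses.* For $v\in V$ define

$$Y_v=\{y'\in D:\chi_e(\xi_u,y')=\chi_e(\xi_u,y)\text{ for all edges }e=(u,v)\}.$$

Say that $v$ *fails* if $\theta_v\notin f_j(Y_v)$.

Fix $v$, and write $\Pr_1$ for the experiment above. Write $\Pr_2$ for the variant in which each neighbour $u$ of $v$ draws $\xi_u$ uniformly from $X_u$. Write $\Pr_3$ for the variant in which it draws from $D$. Since $v$ has at most three neighbours,

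$$
\begin{aligned}
\Pr\nolimits_1[\text{all variables good},\ v\text{ fails}]
&\le 8^3\Pr\nolimits_2[\text{neighbours large},\ v\text{ fails}]\\
&\le 8^3\big(\varepsilon+\Pr\nolimits_2[\text{neighbours large},\ |Y_v|<m]\big)\\
&\le 8^3\big(\varepsilon+\delta^{-3}\Pr\nolimits_3[|Y_v|<m]\big)\\
&\le 8^3\big(\varepsilon+\delta^{-3}q^3m/|D|\big)\\
&\le 1024\,\varepsilon.
\end{aligned}
$$

The first and third lines compare uniform distributions on nested sets. The second is Lemma 6, which applies because $Y_v$ is independent of $j$ in the second experiment. The fourth is $(*)$: in the third experiment $y$ is independent of the labels, and $Y_v$ is the class of $y$ in a partition determined by them. The last line uses $|D|\ge m^5q^{12}$.

So the probability that some variable is not good or some clause fails is at most $1024\,n\varepsilon=3/4$. Take an outcome where neither happens, and choose $\xi_v\in Y_v$ with $f_j(\xi_v)=\theta_v$. For each edge $e=(u,v)$ we get $\chi_e(\xi_u,\xi_v)=\chi_e(\xi_u,y)=\chi_e(x,y)$. ∎

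### 4.2 The negative symbolic words

**Blocks.** For each edge $e=(u,v)$, build a polynomial-size NAND circuit with inputs $\xi_u$ and $\xi_v$. It has an output $z_{e,j}$ for every $j\in J$, equal to $1$ exactly when the values $f_j(\xi_u)$ and $f_j(\xi_v)$ satisfy $e$. It also computes the negation of each input bit.

The *block* of $e$ is a list of bits: the inputs, the gate values and one slack bit per gate. We call these *data bits* and impose two kinds of equations on them.

- For a gate with inputs $\beta_1,\beta_2$, output $\beta_3$ and slack $\beta_4$, require $\beta_1+\beta_2+2\beta_3+\beta_4=3$. This forces $\beta_3=\mathrm{NAND}(\beta_1,\beta_2)$ and determines $\beta_4$.
- If $\beta$ and $\beta'$ are copies of the same label bit in two blocks, require $\beta+\overline{\beta'}=1$. Here $\overline{\beta'}$ is the gate that negates $\beta'$.

The solutions correspond to labellings, and the block of $(u,v)$ depends only on $\xi_u$ and $\xi_v$. Both sides of every equation lie between $0$ and $5$. Multiplying the equations by distinct powers of $6$ and adding them therefore gives one equivalent equation with positive weights,

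$$\sum_{i\text{ data}}\omega_i\alpha_i=T_0. \tag{1}$$

Let $M$ be the number of data bits plus $(2p+1)n$. Scale (1) so that all weights and $T_0$ are multiples of $M+1$. Let $B$ be the least multiple of $M+1$ larger than the sum of these weights. Since (1) has solutions, $T_0<B$.

**Pads.** Pads will hide the data from the clocks of the hypothesis. Put $g=2p+1$. An *ordinary pad* is a list of $n$ bits with weights $B,Bg,\dots,Bg^{n-1}$. The *closing pad* has these weights multiplied by $2p$.

For $k\le p$, *segment* $k$ consists of an ordinary pad, the block of $e_k$, and another ordinary pad. Segment $p+1$ is the closing pad. Number all $M$ bits in this order, call their weights $\omega_1,\dots,\omega_M$, and consider the equation

$$\sum_{i=1}^M\omega_i\alpha_i=T,\qquad T=T_0+2pB\sum_{l<n}g^l. \tag{2}$$

Reduction modulo $B$ shows that (2) implies (1). Conversely, take a labelling $\xi$ and a string $r\in\{0,1\}^n$. Fill the blocks according to $\xi$, every ordinary pad with $r$, and the closing pad with the bitwise complement of $r$. The resulting vector $\alpha(\xi,r)$ satisfies (2).

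**Cells.** A bit of weight $\omega$ is represented by the symbolic word

$$\mathsf{cell}(\omega)=(b,\top)\,(a,x_a=\omega)\,(a,x_a=0)\,(a,x_b=\omega)\,(a,x_a=0).$$

When it is entered with $x_a=0$, its possible delays are exactly

$$d,\quad \omega-d,\quad 0,\quad d,\quad 0\qquad(0\le d\le\omega).$$

It lasts $\omega+d$ time units and ends with $x_a=0$. Define

$$W=\mathsf{cell}(\omega_1)\cdots\mathsf{cell}(\omega_M)\ \Big(c,\ x_a=0\wedge x_c=T+\sum_i\omega_i\Big).$$

The clock $x_c$ measures the total time. So the timed words of $W$ correspond to the choices of $d_i\in[0,\omega_i]$ with $\sum_i d_i=T$.

For $j\in J$, obtain $W_j$ from $W$ as follows. For every edge $e$, in the cell of the bit $z_{e,j}$, replace the guard of $b$ by $x_a=\omega$, where $\omega$ is the weight of that bit. This forces $d=\omega$ in that cell.

Finally, let $\tau(\xi,r)$ be the timed word of $W$ with $d_i=\omega_i\alpha_i(\xi,r)$. All these objects can be written down in time polynomial in $n$.

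**Lemma 8.** *The following hold.*

1. *Every $\tau(\xi,r)$ belongs to $L_\star$.*
2. *If $f_j\circ\xi$ satisfies all edges, then $\tau(\xi,r)\in[\![W_j]\!]$.*
3. *If some $[\![W_j]\!]$ meets $L_\star$, then $\varphi$ is satisfiable.*

*Proof.* The delays of a cell of $\tau(\xi,r)$ are $(0,\omega,0,0,0)$ or $(\omega,0,0,\omega,0)$. This gives item 1. Item 2 holds because all the bits $z_{e,j}$ are then $1$.

For item 3, take a word in $[\![W_j]\!]\cap L_\star$. In each cell, $d_i\le1$ or $\omega_i-d_i\le1$. Put $\alpha_i=1$ if $\omega_i-d_i\le1$, and $\alpha_i=0$ otherwise. Then $\sum_i\omega_i\alpha_i$ differs from $\sum_id_i=T$ by at most $M$. Both numbers are multiples of $M+1$, so they are equal. Hence (1) holds, and the data bits come from a labelling $\xi$. All bits $z_{e,j}$ are $1$, so $f_j\circ\xi$ satisfies every edge. ∎

### 4.3 What a hypothesis can measure

The words $\tau(\xi,r)$ all have the same $N=5M+1$ letters. Each position belongs to the segment of its cell. We assign position $0$, at time $0$, to segment $1$, and the final $c$ to segment $p+1$.

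Let $H$ be a diagonal-free timed automaton. Call $r$ *safe* for $H$ if, for all positions $s<s'$ in different segments, the way $t_{s'}-t_s$ compares with each constant of $H$ in $\tau(\xi,r)$ does not depend on $\xi$.

**Lemma 9.** *At most $N^2|H|$ strings $r$ are not safe for $H$.*

*Proof.* By the list of delays in a cell, the time of position $s$ is a constant plus $\sum_{i\le\iota(s)}\omega_i\alpha_i$. Here $\iota(0)=0$, $\iota(N)=M$, and $\iota(s)\in\{i-1,i\}$ when $s$ lies in cell $i$. Neither the constant nor $\iota(s)$ depends on $\xi$ or $r$.

Fix $s<s'$ in different segments. Then $t_{s'}-t_s$ is a constant plus $\sum_{i\in I}\omega_i\alpha_i$, where $I=\{\iota(s)+1,\dots,\iota(s')\}$. If $I$ contains no data bit, this does not depend on $\xi$. By (1), the same is true if $I$ contains all data bits.

In the remaining case, $I$ contains a data bit and extends from it to a boundary of its segment. So $I$ contains a whole ordinary pad. Also, $I$ omits some data bit. So if $I$ reaches the closing pad, it omits the first ordinary pad entirely.

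For $l<n$, let $\kappa_l$ be the number of ordinary pads whose $l$-th bit is in $I$, minus $2p$ if the $l$-th bit of the closing pad is in $I$. The two observations give $1\le|\kappa_l|\le2p$. As $g=2p+1$, the integer-valued map

$$\psi(r)=\sum_{l<n}\kappa_lg^lr_l$$

is injective, because the highest bit on which two strings differ outweighs all lower bits.

The data bits contribute a number in $[0,B)$. So there is a constant $\Delta$ such that, for all $\xi$ and $r$,

$$t_{s'}-t_s\in[\Delta+B\psi(r),\ \Delta+B\psi(r)+B).$$

These intervals are disjoint for distinct $r$, so at most $|H|$ of them contain a constant of $H$. For every other $r$, the comparisons do not depend on $\xi$. There are at most $N^2$ pairs $(s,s')$. ∎

### 4.4 The reduction

*Proof of Theorem 5.* Let $S_0$ be the sample that Lemma 2 gives for $L_\star$. It is a fixed finite object, and we build it into an algorithm for satisfiability. Formulas with $n$ below a suitable constant are solved by brute force.

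**The algorithm.** Append to $S_0$ all satisfiable words $W_j$, labelled negative. For large $n$ they are longer than every word of $S_0$, so the result is a sample $S$. Run the learner on $S$ and remove diagonal guards from its output. We obtain an automaton $H$ of size polynomial in $n$, with at most $h$ clocks.

The *interface* of a run after some position consists of its state and, for each clock, the position of its last reset ($0$ if there was none). On words of length $N$ there are at most $|H|(N+1)^h$ interfaces. An interface and the timed word determine the clock values. So acceptance of a word $\tau(\xi,r)$ can be tested in polynomial time by dynamic programming.

Put $q=|H|^2(N+1)^{2h}$, and let $D$ consist of the first $m^5q^{12}$ strings of $\{0,1\}^n$. This number is polynomial in $n$, so it is at most $2^n$ for large $n$. For $x,y\in D$, let $\xi^{x,y}$ label every variable with $x$ and every clause with $y$. The algorithm answers "unsatisfiable" if and only if

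$$H\text{ accepts }\tau(\xi^{x,y},r)\quad\text{for all }x,y,r\in D. \tag{3}$$

It runs in polynomial time.

**If $\varphi$ is unsatisfiable.** By Lemma 8(3), $L_\star$ agrees with $S$. Hence $L(H)=L_\star$, and (3) holds by Lemma 8(1).

**If $\varphi$ is satisfiable.** Let $\theta$ satisfy all edges, and suppose for a contradiction that (3) holds. Since $|D|>N^2|H|$, Lemma 9 gives a safe $r\in D$. For all $x,y\in D$, fix an accepting run $\rho(x,y)$ on $\tau(\xi^{x,y},r)$.

Let $\chi_{e_k}(x,y)$ be the pair of interfaces of $\rho(x,y)$ at the beginning and at the end of segment $k$. There are at most $q$ such pairs. Apply Lemma 7 to obtain $x$, $y$, $j$ and $\xi$.

We assemble a run on $\tau(\xi,r)$. On the segment of an edge $(u,v)$, copy the transitions of $\rho(\xi_u,\xi_v)$. On segment $p+1$, copy those of $\rho(x,y)$. Every piece begins and ends with the same interfaces as $\rho(x,y)$. So the pieces form a path from an initial state to an accepting state. Moreover, at every position, each clock was last reset at the same position as in the run being copied.

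It remains to check the guards. Consider a clock that is tested at position $s'$ and was last reset at position $s$.

- Suppose $s$ and $s'$ lie in the same segment. There $\tau(\xi,r)$ has the same delays as the word of the copied run, so the clock has the same value.
- Suppose they lie in different segments. Since $r$ is safe, the clock compares with every constant as it does in the copied run.

Thus $H$ accepts $\tau(\xi,r)$. But $f_j\circ\xi=\theta$, so this word belongs to $[\![W_j]\!]$ by Lemma 8(2). In particular $W_j$ is satisfiable, and so it is a negative word of $S$. This contradicts the agreement of $L(H)$ with $S$. ∎

This completes the proof of Theorem 1.

**Remark 10.** The reduction uses only that $H$ rejects the negative words, and that $L_\star\subseteq L(H)$ when $L_\star$ agrees with $S$. So allowing the learner to over-generalize in the limit does not help. Nor does a promise that the sample has a small explanation. All samples in the reduction fit one fixed DERA, which recognizes the words of $L_\star$ that are no longer than the longest word of $S_0$.

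### 4.5 Other deadline requirements

Let $\mathcal F$ be a finite family of finite nonempty sets of integers. The *sliding-window requirement* $L_{\mathcal F}$ contains the timed words in which no translate of a member of $\mathcal F$ consists entirely of late positions. For example, $L_\star=L_{\{\{0,1\}\}}$. The requirements "at most $i$ of any $k$ consecutive events are late" also have this form. Call $\mathcal F$ *trivial* if it is empty or contains a singleton. Then $L_{\mathcal F}$ allows everything or forbids every late event.

**Corollary 11.** *Theorem 5 holds with $L_{\mathcal F}$ in place of $L_\star$, for every nontrivial $\mathcal F$.*

*Proof.* Choose $F\in\mathcal F$ with the fewest elements, and translate it so that $\min F=0$. Let $k$ exceed the diameter of every member of $\mathcal F$. Modify each cell as follows.

- After its first $b$, insert one more $b$ for each $i=1,\dots,\max F-1$. Its guard is $x_b=2$ if $i\in F$, and $x_b=0$ otherwise.
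- Add $2(|F|-2)$ to the constant in the guard of the next $a$.
- Repeat each of the two symbols $(a,x_a=0)$ so that it occurs $k$ times.

Adjust the final constant of $W$ for the added duration. The delays $d$ and $\omega-d$ now complete a translate of $F$, so $L_{\mathcal F}$ forces one of them to be at most $1$. If $d\in\{0,\omega\}$ in every cell, any $k$ consecutive events contain fewer than $|F|$ late ones, so the word is in $L_{\mathcal F}$. Within a cell, the time of each event is still a constant or a constant plus $d$. Apart from the value of $N$, the proof used nothing else about cells. ∎

## 5 Tractable cases for larger alphabets

The *deadlines* of a transition are the clocks that its guard bounds from above. An ERA is *deadline-determined* if any two accepting paths with the same letters have the same deadlines at each position. This can be checked in polynomial time on the product of the automaton with itself.

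Examples are the ERA whose guards have only lower bounds, and the ERA with at most one accepting path for each sequence of letters. The latter include the final alarm automaton of [18]. They also include automata for the trivial sliding-window requirements.

**Theorem 12.** *For every fixed $\Sigma$, there is a polynomial-time learner in each of the following settings:*

1. *all ERA languages, with ERA hypotheses, when the constants of the sample are written in unary;*
2. *all languages of deadline-determined ERA, with ERA hypotheses;*
3. *all ERA languages, when hypotheses are timed automata with diagonal guards and no bound on the number of clocks.*

*Proof.* **1.** Use the learner of Section 3. The product of the guess with a symbolic word has a fixed number of clocks and polynomially bounded constants. Its region graph [1] has polynomial size, so the intersection tests take polynomial time.

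**2.** We first solve the intersection problem for a deadline-determined $A$ with constants at most $K$. Unfold $A$ along the letters of $w$, and delete the transitions that lie on no accepting path. Explore the result forwards. At each node, keep the distinct nonempty zones of clock values, as canonical difference-bound matrices.

Two paths to a node at depth $i$ give two systems of difference constraints on $t_0,\dots,t_i$. Read a missing lower bound as "$\ge0$". The two systems then bound the same differences, and corresponding bounds differ by at most $K$. The matrix entries are weights of shortest paths with at most $i$ edges. So corresponding entries differ by at most $iK$, or are both infinite. The matrices have fixed dimension, so each node has a number of zones polynomial in $i$ and $K$.

The learner lists, in length-lexicographic order, the deadline-determined ERA with descriptions of at most $\log_2\|S\|$ bits. It takes the first one that meets every positive word and no negative word, and returns its union with the prefix tree. If there is none, it returns the prefix tree. This takes polynomial time, and the output agrees with $S$.

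Let $A$ be the first automaton in this order that recognizes the target. Each earlier automaton differs from the target on a whole region word, for a large enough bound $K$. Once $S$ contains these finitely many words and is long enough for $A$ to be listed, the learner selects $A$. The positive words lie in $L(A)$, so the output recognizes the target.

**3.** Let $w_1,\dots,w_k$ be the negative words. We build a polynomial-size automaton for the complement of their union. It has the event-recording clocks, a clock $z$ that is never reset, and clocks $y_1,\dots,y_k$. Its state counts the position, up to one more than the greatest length of a $w_j$.

The constants of $S$ cut the space of event-clock values into polynomially many boxes. At each position there is a transition for each letter and each box. It resets $y_j$ for every $w_j$ that is violated at this position. So the guard $y_j<z$ tests whether $w_j$ was violated at some positive time.

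Violations at time $0$ are stored in the state. They depend only on the letters read, and only prefixes of the $w_j$ need to be told apart, so polynomially many states suffice. At the first event with $z>0$, the corresponding clocks are reset.

To accept, the automaton guesses that the current event is the last one, and checks that every $w_j$ of that length has been violated by now. It accepts the empty word unless that word is negative.

The learner intersects this automaton with $\mathsf{Guess}(S)$ and adds the prefix tree. The result always agrees with $S$. By Lemma 3, it recognizes $L$ whenever $S$ contains $C_L$ and $L$ agrees with $S$. ∎

## 6 Discussion and future works

With three events and binary constants, a learner of ERA cannot run in polynomial time, respect all its scenarios and converge on every target, unless $\mathsf P=\mathsf{NP}$. The need for a solver is thus a feature of the problem posed in [18], and a different merging strategy will not remove it. On the other hand, for a fixed alphabet one oracle call per hypothesis suffices, and Theorems 1 and 12 identify cases that need none.

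Corollary 11 and Theorem 12(2) classify the sliding-window requirements, but we have not classified all ERA languages. It remains open whether the intersection problem of every fixed ERA language is in $\mathsf P$ or $\mathsf{NP}$-complete, and whether its hardness always implies hardness of learning. We also do not know whether, for unary constants, the exponent of the running time must grow with the number of events.
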